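# A short analysis of block cubic Newton with greedy selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Cristofari's convergence and complexity results for the inexact block cubic Newton method with greedy selection. For a non-convex objective with Lipschitz continuous Hessian, the method brings the gradient of the selected block below $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations, and the full gradient below $\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations. We weight each iteration by the decrease it achieves, divided by the decrease its acceptance test requires. The update of the regularization parameter then gives a single inequality valid at all iterations, and both bounds follow from one estimate of the total weight. The algorithm and the assumptions are unchanged, and all constants are recovered or improved.

## 1 Introduction

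Cubic Newton methods compute a step from a second-order model with a cubic regularization term [9, 11]. Their adaptive versions tune this term by comparing the actual and the predicted decrease, so that no Lipschitz constant has to be known [2, 3, 4]. In high dimension, the cost of a step can be contained by restricting the model to a block of variables.

The resulting methods differ in how the block is chosen. Random choices are studied in [8, 10, 13]. For cyclic choices, the analysis in [1] gives $\mathcal O(\epsilon^{-3/2})$ iterations for stationarity in the selected block and $\mathcal O(\epsilon^{-3})$ for stationarity in all variables. A recent scheme that sweeps through the blocks, with one regularization parameter per block, is analyzed in [12].

Greedy choices are considered by Cristofari [6], whose *Inexact Block Cubic Newton* (IBCN) method keeps the first bound of [1] and improves the second to $\mathcal O(\epsilon^{-2})$. The proof in [6] is the only one we know for this method. After the Taylor estimates, it passes through eight auxiliary statements, including a counting lemma taken from [2], and then argues separately for global convergence and for each complexity bound.

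### 1.1 Main contributions

We prove Theorems 12–14 of [6] from two facts, neither of which involves the tolerance $\epsilon$:

- the decrease $d_k$ required by the acceptance test controls both stationarity measures at once (Proposition 1);
- the number of iterations, accepted or not, is controlled by the sum of the weights $w_k=(f(x_k)-f(x_{k+1}))/d_k$ (Proposition 2).

Since the products $w_kd_k$ telescope, the two complexity theorems have a common proof of a few lines. The weights also retain information that is lost by counting accepted steps, and this lowers the leading constant in the bounds on the total number of iterations. Table 1 compares the two proofs.

| Task | In [6] | Here |
|---|---|---|
| Estimates for one iteration | Propositions 4, 6–9, 11 and Lemma 5 | Proposition 1 |
| Rejected steps | Proposition 10, by reference to [2] | Proposition 2, proved directly |
| Complexity bounds | Theorems 13 and 14, two proofs | Theorem 4, one proof |

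*Table 1: Structure of the two analyses.*

The elementary estimates inside Proposition 1 are not new. The Cauchy-type decrease goes back to [3], the bounds on the regularization parameter and on the gradient at the trial point go back to [2, 3, 11], and their block forms are in [6]. The simplification lies in how they are combined. Proposition 2 is a weighted form of the argument behind [2, Lemma 2.4], and the idea of measuring progress at every iteration is developed, through potential functions, by Curtis and Scheinberg [7]. We have not seen the weighted inequality (12), or the constant it yields, in earlier work.

Section 2 fixes the notation and Section 3 recalls the method. The proofs are in Section 4, and Section 5 contains some final comments.

## 2 Preliminaries and notations

Let $f\colon\mathbb R^n\to\mathbb R$ be the function to be minimized, with a Hessian that is Lipschitz continuous with constant $L>0$. We use the Euclidean norm and the matrix norm it induces. A positive number divided by zero is read as $+\infty$.

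For $\mathcal I\subseteq\{1,\dots,n\}$, the matrix $U_{\mathcal I}$ consists of the columns of the identity indexed by $\mathcal I$, and
$$
\nabla_{\mathcal I}f(x)=U_{\mathcal I}^T\nabla f(x),\qquad \nabla^2_{\mathcal I}f(x)=U_{\mathcal I}^T\nabla^2f(x)U_{\mathcal I}.
$$
Multiplication by $U_{\mathcal I}$ preserves norms, and multiplication by $U_{\mathcal I}^T$ does not increase them.

We need the usual Taylor estimates [11, Lemma 1]: for all $x,h\in\mathbb R^n$,
$$
\begin{aligned}
\bigl|f(x+h)-f(x)-\nabla f(x)^Th-\tfrac12h^T\nabla^2f(x)h\bigr|&\le\tfrac L6\|h\|^3,\\
\|\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h\|&\le\tfrac L2\|h\|^2.
\end{aligned}\tag{1}
$$
Indeed, the remainders equal $\int_0^1(1-t)h^TE(t)h\,dt$ and $\int_0^1E(t)h\,dt$, where $E(t)=\nabla^2f(x+th)-\nabla^2f(x)$ has norm at most $Lt\|h\|$.

## 3 The Inexact Block Cubic Newton (IBCN) method

The method [6, Algorithm 1] starts from $x_0\in\mathbb R^n$ and $\sigma_0\ge\sigma^{\min}>0$. Its other parameters are
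$$
\theta\in(0,1],\quad\beta\in(0,1),\quad\tau\ge0,\quad0<\eta_1\le\eta_2<1,\quad0<\gamma_1\le1<\gamma_2\le\gamma_3.
$$
It stops if $\nabla f(x_k)=0$. Otherwise, iteration $k$ proceeds as follows.

### 3.1 Block selection

A block $\mathcal I_k$ is chosen so that $g_k=\nabla_{\mathcal I_k}f(x_k)$ satisfies the greedy rule
$$
\|g_k\|\ge\theta\|\nabla f(x_k)\|.\tag{2}
$$

### 3.2 Approximate minimizers of the cubic model

With $H_k=\nabla^2_{\mathcal I_k}f(x_k)$, the quadratic and the cubic model are
$$
q_k(s)=f(x_k)+g_k^Ts+\tfrac12s^TH_ks,\qquad m_k(s)=q_k(s)+\tfrac{\sigma_k}6\|s\|^3.
$$
The step $s_k$ is any vector such that
$$
\|\nabla m_k(s_k)\|\le\tau\|s_k\|^2\tag{3}
$$
and
$$
m_k(s_k)\le m_k\Bigl(-t_k\frac{g_k}{\|g_k\|}\Bigr),\qquad t_k=\min\Biggl\{\frac{\beta\|g_k\|}{\|H_k\|},\sqrt{\frac{3\beta\|g_k\|}{\sigma_k}}\Biggr\}.\tag{4}
$$
The comparison point in (4) is the vector $\hat s_k$ of [6], written in terms of its length $t_k$. Any global minimizer of $m_k$ meets both conditions.

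### 3.3 Block update

The trial point and the acceptance ratio are
$$
y_k=x_k+U_{\mathcal I_k}s_k,\qquad\rho_k=\frac{f(x_k)-f(y_k)}{q_k(0)-q_k(s_k)},
$$
where the denominator is positive by (8) below. The *successful* iterations form the set $\mathcal S=\{k:\rho_k\ge\eta_1\}$. The method sets $x_{k+1}=y_k$ for $k\in\mathcal S$ and $x_{k+1}=x_k$ otherwise, and then picks
$$
\sigma_{k+1}\in\begin{cases}
[\max\{\sigma^{\min},\gamma_1\sigma_k\},\sigma_k]&\text{if }\rho_k\ge\eta_2,\\
[\sigma_k,\gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\
[\gamma_2\sigma_k,\gamma_3\sigma_k]&\text{if }\rho_k<\eta_1.
\end{cases}\tag{5}
$$

## 4 Convergence analysis

Throughout this section, $k$ ranges over the iterations actually performed, and the assumption of [6] is in force.

**Assumption 1.** There are finite constants $f^{\min}$ and $B$ such that $f(x)\ge f^{\min}$ and $\|\nabla^2f(x)\|\le B$ whenever $f(x)\le f(x_0)$.

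We write $\Delta=f(x_0)-f^{\min}$ and keep the constants of [6]:
$$
\sigma^{\max}=\max\Bigl\{\sigma_0,\frac{\gamma_3L}{1-\eta_2}\Bigr\},
$$
$$
c_1=\theta\eta_1(1-\beta)\min\Biggl\{\frac{\theta\beta}B,\sqrt{\frac{3\theta\beta}{\sigma^{\max}}}\Biggr\},\qquad
c_2=\frac{\eta_1\sigma^{\min}}6\Bigl(\tau+\frac{\sigma^{\max}+L}2\Bigr)^{-3/2}.
$$
The *required decrease* and the *weight* of iteration $k$ are
$$
d_k=\eta_1\bigl(q_k(0)-q_k(s_k)\bigr),\qquad
w_k=\frac{f(x_k)-f(x_{k+1})}{d_k}=\begin{cases}\rho_k/\eta_1\ge1&\text{if }k\in\mathcal S,\\0&\text{otherwise.}\end{cases}\tag{6}
$$

### 4.1 Global convergence

We first show that the required decrease can be small only if both stationarity measures are small.

**Proposition 1.** *All regularization parameters lie in $[\sigma^{\min},\sigma^{\max}]$ and, at every iteration $k$,*
$$
d_k\ge c_1\min\{1,\|\nabla f(x_k)\|\}^2+c_2\|\nabla_{\mathcal I_k}f(y_k)\|^{3/2}.\tag{7}
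$$

*Proof.* By (4),
$$
\frac{d_k}{\eta_1}-\frac{\sigma_k}6\|s_k\|^3=m_k(0)-m_k(s_k)\ge t_k\Bigl(\|g_k\|-\frac{\|H_k\|t_k}2-\frac{\sigma_kt_k^2}6\Bigr)\ge(1-\beta)t_k\|g_k\|>0,\tag{8}
$$
since each term subtracted in the parentheses is at most $\beta\|g_k\|/2$. Thus $d_k>0$, so the objective never increases and $\|H_k\|\le B$. By (1) and (8),
$$
1-\rho_k=\frac{f(y_k)-q_k(s_k)}{d_k/\eta_1}\le\frac{L\|s_k\|^3/6}{d_k/\eta_1}\le\frac L{\sigma_k}.
$$
An increase in (5) requires $\rho_k<\eta_2$, and therefore ends at $\sigma_{k+1}\le\gamma_3\sigma_k\le\gamma_3L/(1-\eta_2)$. As (5) never goes below $\sigma^{\min}$, the first claim follows.

Now let $u=\min\{1,\|\nabla f(x_k)\|\}$. From (2) and $\sqrt u\ge u$,
$$
\eta_1(1-\beta)t_k\|g_k\|\ge\eta_1(1-\beta)\min\Biggl\{\frac{\beta\theta u}B,\sqrt{\frac{3\beta\theta u}{\sigma^{\max}}}\Biggr\}\theta u\ge c_1u^2.\tag{9}
$$
From (1), (3) and $\nabla q_k(s_k)=\nabla m_k(s_k)-\frac{\sigma_k}2\|s_k\|s_k$,
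$$
c_2\|\nabla_{\mathcal I_k}f(y_k)\|^{3/2}\le c_2\Bigl(\tau+\frac{\sigma_k}2+\frac L2\Bigr)^{3/2}\|s_k\|^3\le\frac{\eta_1\sigma_k}6\|s_k\|^3.\tag{10}
$$
Substituting (9) and (10) into (8) gives (7). ∎

Next we compare the number of iterations with their total weight. Set
$$
\kappa=\max\Bigl\{1,\ \frac{\eta_1}{\eta_2}\Bigl(1+\frac{|\log\gamma_1|}{\log\gamma_2}\Bigr)\Bigr\},\qquad b=\frac{\log(\sigma^{\max}/\sigma_0)}{\log\gamma_2}.
$$

**Proposition 2.** *If the method performs at least $N$ iterations, then*
$$
\sum_{k<N}w_kd_k\le\Delta\qquad\text{and}\qquad N\le\kappa\sum_{k<N}w_k+b.\tag{11}
$$

*Proof.* The first sum equals $f(x_0)-f(x_N)$. For the second bound, we claim that every iteration satisfies
$$
\sigma_{k+1}\ge\gamma_2^{\,1-\kappa w_k}\,\sigma_k.\tag{12}
$$
Indeed, the three rows of (5) have $w_k\ge\eta_2/\eta_1$, $w_k\ge1$ and $w_k=0$, so $\gamma_2^{1-\kappa w_k}$ is at most $\gamma_1$, $1$ and $\gamma_2$, respectively. It remains to multiply (12) over $k<N$, use $\sigma_N\le\sigma^{\max}$ and take logarithms. ∎

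These two propositions give [6, Theorem 12] directly.

**Theorem 3.** *Either the method stops at a stationary point, or $\nabla f(x_k)\to0$.*

*Proof.* If the method does not stop, (11) shows that $\mathcal S$ is infinite and that $\sum_{k\in\mathcal S}d_k\le\Delta$. By (7), the gradient tends to zero along $\mathcal S$. This suffices, because $x_k=x_j$ for the first $j\ge k$ in $\mathcal S$. ∎

### 4.2 Worst-case iteration complexity

The main result covers the selected block and the full set of variables together.

**Theorem 4.** *Let $K$ and $\delta$ be given by either of the following:*

1. *$K=\{k:\|\nabla_{\mathcal I_k}f(x_{k+1})\|\ge\epsilon\}$ and $\delta=c_2\epsilon^{3/2}$, with $\epsilon>0$;*
2. *$K=\{k:\|\nabla f(x_k)\|\ge\epsilon\}$ and $\delta=c_1\epsilon^2$, with $\epsilon\in(0,1]$.*

*Then there is a smallest integer $\bar k\ge0$ outside $K$, and*
$$
|K\cap\mathcal S|\le\frac\Delta\delta,\qquad\bar k\le\kappa\,\frac\Delta\delta+b.
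$$

*Proof.* For $k\in K\cap\mathcal S$ we have $y_k=x_{k+1}$, so $d_k\ge\delta$ by (7). Hence (6) and the first bound in (11) give
$$
|K\cap\mathcal S|\le\sum_{k\in K}w_k\le\frac\Delta\delta.
$$
By the second bound in (11), $\{0,\dots,N-1\}\subseteq K$ forces $N\le\kappa\Delta/\delta+b$. ∎

**Remark 1.** Theorems 13 and 14 of [6] are exactly cases 1 and 2 of Theorem 4, with $\kappa$ replaced by $1+|\log\gamma_1|/\log\gamma_2$. That factor is at least $\kappa$, and it is strictly larger when $\eta_1<\eta_2$ and $\gamma_1<1$. The gain arises because an iteration may lower $\sigma_k$ only if its weight is at least $\eta_2/\eta_1$. For instance, with $\eta_1=0.1$, $\eta_2=0.9$ and $\gamma_2=2$, we have $\kappa=1$ for every $\gamma_1\in[2^{-8},1]$. Rejected steps then add only the constant $b$ to the bound.

**Remark 2.** The same two propositions give rates for convex problems, a case left open in [6]. Let $f^{\min}$ be the minimum of $f$ and $e_k=f(x_k)-f^{\min}$. Suppose that $\|\nabla f(x_k)\|^2\ge\varphi(e_k)$ at every iteration, where $\varphi$ is positive and non-decreasing on $(0,\infty)$. If $e_N\ge\epsilon>0$, then for $k<N$ inequality (7) gives
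$$
c_1w_k\le(e_k-e_{k+1})\Bigl(1+\frac1{\varphi(e_k)}\Bigr)\le\int_{e_{k+1}}^{e_k}\Bigl(1+\frac1{\varphi(v)}\Bigr)dv,
$$
and (11) yields
$$
N\le\frac\kappa{c_1}\Bigl(\Delta+\int_\epsilon^\Delta\frac{dv}{\varphi(v)}\Bigr)+b.
$$
If $f$ is convex and the initial level set has finite diameter $R$, we may take $\varphi(v)=v^2/R^2$, so $N=\mathcal O(\epsilon^{-1})$. If $f$ is $\mu$-strongly convex, we may take $\varphi(v)=2\mu v$, so $N=\mathcal O(\log\epsilon^{-1})$. Results of this kind for methods without blocks are in [5, 7].

## 5 Conclusions

We have derived the global convergence of IBCN and both of its complexity bounds from inequalities (7) and (12). The first collects what is needed about the block and the step, and the second links the regularization parameter to the progress in the objective. The bounds on successful iterations coincide with those of [6], while the bounds on all iterations are never larger. We have not examined whether the factor $\kappa$ or the convex rates of Remark 2 are sharp.
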